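\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Cost of Strengthening in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column replacement can combine ingredient matrices for sparsity $d$ into a measurement matrix for dimension $n$ and a larger sparsity $t$.
We ask how many rows the pattern matrix must have when its alphabets, and hence the ingredients, may be arbitrarily large.
Let $4d\le t\le n/2$.
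For recovery from the outputs of the ingredients' own algorithms, the answer has order $t\log(n/d)/(d\log(t/d))$ without noise and $(t/d)\log(n/t)$ with noise.
The first of these is also the answer when the pattern need only guarantee, for all ingredients, that $t$-sparse signals have distinct samples, provided that $\ln\ln n\le(t/d)^d$.
Each bound is attained using only $d$ symbols in each row.
Thus, up to a constant factor, an ingredient for sparsity $d$ that is used as a black box is worth no more than a $d\times d$ identity matrix.
\end{abstract}


\section{Introduction}\label{sec:intro}

A signal with few nonzero coordinates can be recovered from far fewer linear measurements than its dimension.
Suitable measurement matrices are easier to find, verify, and decode when the sparsity is small.
It is therefore attractive to build matrices for large sparsity out of matrices for small sparsity.

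A signal $\bx\in\R^n$ is \emph{$t$-sparse} when its support has size at most $t$.
We write $\sigma_t(\bx)$ for the $\ell_1$-distance from $\bx$ to the nearest $t$-sparse signal.
A matrix $A$ has \emph{$(\ell_0,t)$-recoverability} when distinct $t$-sparse signals have distinct samples $A\bx$.
It has \emph{$(\ell_1,t)$-recoverability} when each $t$-sparse $\bx$ is the only minimizer of $\|\bz\|_1$ subject to $A\bz=A\bx$.
Both properties depend only on the null space $N(A)$.

\begin{lemma}\label{lem:nsp} {\rm (see \cite{FR})}
A matrix $A$ has $(\ell_0,t)$-recoverability exactly when no nonzero vector in $N(A)$ is $2t$-sparse.
It has $(\ell_1,t)$-recoverability exactly when, in each nonzero vector of $N(A)$, the $t$ entries of largest magnitude carry less than half of the $\ell_1$-norm.
\end{lemma}

Column replacement \cite{CHM} assembles a measurement matrix from a pattern matrix and one ingredient matrix for each of its rows.
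Colbourn, Horsley, and Syrotiuk showed that if the pattern is a \emph{strengthening} hash family, then any ingredients for sparsity $d$ yield a matrix for a sparsity $t>d$ \cite{CHS12}; we say that the pattern \emph{lifts} $d$ to $t$.
They later showed that the support of the signal can be found from the outputs of the ingredients' recovery algorithms \cite{CHS14}; this is \emph{hierarchical recovery}.

These are sufficient conditions.
We ask how many rows \emph{any} pattern needs for the same tasks.
When $d\ge t$, one row with $n$ distinct symbols is enough.
When $d<t$, a row with many symbols can still report $d$ coordinates out of $n$, so counting leaves open the possibility that $O(t/d)$ rows suffice for every $n$.
We show that they do not, and that large alphabets give essentially no advantage.
Table~\ref{tab:results} summarizes the results.
Throughout, $\lambda=t/d$, and implied constants are absolute unless stated otherwise.

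\begin{table}[h]
\centering
\caption{Least number of rows in a pattern matrix, for $4d\le t\le n/2$.\label{tab:results}}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
Task & Rows & Range & Theorems\\ \hline
Lifting, $\ell_0$ & $\Theta(\lambda\ln(n/d)/\ln\lambda)$ & $\ln\ln n\le\lambda^d$ & \ref{thm:up0}, \ref{thm:lift0}\\
Lifting, $\ell_1$ & $\Omega(\lambda\ln(n/t)/\ln^2\lambda)$ and $O(\lambda\ln(n/t))$ & $\ln n\le\lambda^d$, $\lambda\ge\lambda_0$ & \ref{thm:up1}, \ref{thm:lift1}\\
Hierarchical recovery & $\Theta(\lambda\ln(n/d)/\ln\lambda)$ & all $n$ & \ref{thm:up0}, \ref{thm:hier}\\
Hierarchical recovery with noise & $\Theta(\lambda\ln(n/t))$ & all $n$ & \ref{thm:up1}, \ref{thm:noise}
\end{tabular}
\end{table}

In comparison, the strengthening hash families prescribed in \cite{CHS12,CHS14} need $\Omega(\lambda^2\ln(n/t)/\ln\lambda)$ rows for the first task when $\lambda$ and $n$ are large (Theorem~\ref{thm:shf}), and at least $2^{t-d}$ rows for the second and third.
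Noise is treated in \cite{CHS14} only without strengthening.

The closest earlier bounds concern $0,1$ matrices, which are patterns with one symbol in each row.
For them, the orders in Table~\ref{tab:results} come from coin weighing \cite{ER,GK,BM}, expanders \cite{Berinde}, and Gelfand widths \cite{FPRU}.
Group testing with queries of bounded capacity is studied in \cite{KKP}; there a query is a set, so coordinates cannot merge or cancel before the capacity is tested.
For unbounded alphabets, one can appeal to sunflowers.
The columns of a pattern that lifts $(\ell_0,d)$-recoverability contain no sunflower with $2d+2$ petals, so $m\ge2$ rows allow at most $O(d\ln m)^m$ columns \cite{ALWZ,BCW}.
The recent proof of the Erd\H{o}s--Rado conjecture reported in \cite{Friends} improves this to $C(d)^m$.
However, the resulting bound on $m$ does not grow with $t$, and it cannot exceed $O(\ln n/\ln(2d))$, which is a constant when $d$ is a fixed power of $n$.

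Our main contribution is a pair of tools that do not depend on the alphabet size.
The first uses H\"older's inequality to show that when a row nearly cancels, it can cheaply be made to cancel exactly.
The second finds a few columns that overload some rows, together with many columns on which all other rows have few symbols.

Section~\ref{sec:hf} gives definitions, and Section~\ref{sec:few} gives the constructions.
Lower bounds are proved for lifting in Section~\ref{sec:lift} and for hierarchical recovery in Section~\ref{sec:hier}.
Section~\ref{sec:concl} lists what remains open.


\section{Hash Families and Strengthening}\label{sec:hf}

\subsection{Column Replacement and Projections}

A \emph{pattern matrix}, or \emph{hash family}, is an $m\times n$ array $P=(p_{ia})$ whose entries in row $i$ lie in $\{1,\dots,k_i\}\cup\{\circ\}$.
The entry $\circ$ stands for a missing value and is never counted as a symbol.
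We place no bound on $k_i$.
The \emph{projection} of $\bx\in\R^n$ in row $i$ is the vector $\pi_i\bx\in\R^{k_i}$ given by
\[
(\pi_i\bx)_\rho=\sum_{a:\,p_{ia}=\rho}x_a .
\]
Given \emph{ingredients} $A^i\in\R^{r_i\times k_i}$, the \emph{column replacement} $B$ is formed by substituting column $p_{ia}$ of $A^i$ for each entry $p_{ia}$, and a zero column for $\circ$.
Thus $B\bx=(A^1\pi_1\bx,\dots,A^m\pi_m\bx)$.

A row \emph{separates} two sets of columns if no symbol appears on both.
A pattern without missing entries is \emph{$(d,\tau)$-strengthening of type $\{w_1,w_2\}$} if the following holds.
Whenever $C_1$ and $C_2$ are disjoint sets of $w_1$ and $w_2$ columns, and $T$ is a set of $\tau$ columns that contains or is contained in $C_1\cup C_2$, some row separates $C_1$ from $C_2$ and has at most $d$ symbols on $T$.

\subsection{Lifting and Hierarchical Recovery}

Fix positive integers $d_1,\dots,d_m$ and $t$.
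When a single $d$ is mentioned, every $d_i$ equals $d$.

For $p\in\{0,1\}$, the pattern $P$ is \emph{$\ell_p$-lifting} if $B$ has $(\ell_p,t)$-recoverability whenever each $A^i$ has $(\ell_p,d_i)$-recoverability.
This notion involves no recovery algorithm.

Next fix ingredients $A^i$ with $(\ell_0,d_i)$-recoverability.
Let ${\cal R}_i$ be the algorithm that returns the $d_i$-sparse solution $\bz_i$ of $A^i\bz_i=A^i\pi_i\bx$, or reports failure if there is none.
The pattern and ingredients \emph{support hierarchical recovery} if the outputs of ${\cal R}_1,\dots,{\cal R}_m$ determine the support of every $t$-sparse $\bx$.
Here the ingredients may be tailored to the pattern, and the outputs may be combined in any way.

Finally, $P$ \emph{supports hierarchical recovery with noise}, with constant $K$, if there is a map $\Delta$ such that
\[
\|\Delta(\bz_1,\dots,\bz_m)-\bx\|_1\le K\sigma_t(\bx)
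\quad\mbox{whenever}\quad
\|\bz_i-\pi_i\bx\|_1\le\sigma_{d_i}(\pi_i\bx)\mbox{ for all }i .
\]
Our results are unchanged if $\sigma_{d_i}$ is multiplied by any positive constant.

In this language, the known results for equal $d_i$ are as follows.

\begin{theorem}\label{thm:known} {\rm \cite{CHS12,CHS14}}
A $(2d,2t)$-strengthening pattern of type $\{1,t\}$ is $\ell_0$-lifting.
A pattern that is $(d,t)$-strengthening of every type $\{w,t+1-w\}$, $1\le w\le t$, is $\ell_1$-lifting.
One that is $(d,t+1)$-strengthening of all these types supports hierarchical recovery with any ingredients that have $(\ell_1,d)$-recoverability.
\end{theorem}

The last two hypotheses are expensive.
A set of $t+1$ columns can be split into two nonempty parts in $2^t-1$ ways.
Each split must be separated by a row having at most $d+1$ symbols on the set, and such a row separates at most $2^d-1$ splits.
Hence $m\ge2^{t-d}$.


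\section{Hash Families with Few Symbols}\label{sec:few}

Suppose that $k_i\le d_i$ for each $i$.
Then every permitted ingredient is injective, and every permitted algorithm returns $\pi_i\bx$ exactly.
Only the projections matter, and the ingredients may be identity matrices.

The case $d=1$ of the next theorem is, up to the constant, due to Bshouty and Mazzawi \cite{BM}.
The conditioning in its proof goes back to Koml\'os \cite{Komlos}.

\begin{theorem}\label{thm:up0}
Suppose that $4d\le t\le n/2$ and that
\begin{equation}\label{eq:m1}
\frac{m_1}{4\lambda}\ln(1+\lambda)\ge\ln\frac{m_1n}{d}+7 .
\end{equation}
Let $m_0=\lceil4\ln(e^2n/d)\rceil$.
Then there is a pattern with $m_0+m_1$ rows, each on $d$ symbols, in which no nonzero $2t$-sparse vector has all projections zero.
This pattern is $\ell_0$-lifting and supports hierarchical recovery.
\end{theorem}

\begin{IEEEproof}
Call a set of columns \emph{dependent} if it contains the support of a nonzero vector whose projections all vanish.

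Fill the first $m_0$ rows with independent uniform symbols.
If a vector with support of size $s\le d/16$ has zero projection in such a row, then at least $s/2$ of its columns repeat the symbol of an earlier one.
This has probability at most $2^s(s/d)^{s/2}\le(s/d)^{s/4}$.
Moreover
\[
\frac{en}{s}\Big(\frac sd\Big)^{m_0/4}\le\frac{en}{d}\,16^{-\ln(en/d)}<\frac14 .
\]
By a union bound, we can fix these rows so that no set of at most $d/16$ columns is dependent.

For each cell in the other $m_1$ rows, choose a uniform symbol, and then toss a fair coin to decide whether to replace it by $\circ$.
Let $T$ be a set of $s$ columns, where $d/16<s\le2t$.
Each new row $i$ and symbol $\rho$ give an equation $(\pi_i\by)_\rho=0$ on the vectors $\by$ supported in $T$.
Its \emph{load} $l_{i\rho}$ is the number of columns of $T$ that chose $\rho$ in row $i$ before the coins were tossed.
Condition on the chosen symbols, so that different equations depend on disjoint sets of coins.

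Let $v$ be the dimension of the space of vectors supported in $T$ whose first $m_0$ projections vanish.
If $T$ is minimally dependent, then some $v-1$ equations of positive load cut this space down to a line, spanned by a vector $\by$ with support exactly $T$, and $\by$ satisfies all the other equations.
Once the coins of those $v-1$ equations are known, the line is known.
By the Littlewood--Offord inequality \cite{Erdos}, any other equation of load $l$ then holds with probability at most $2^{-l}\binom{l}{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$.
The sum of $(l+1)^{1/2}$ over equations of positive load is at most $\sqrt2m_1s$.
Summing over the choices of $v-1$ equations, the conditional probability that $T$ is minimally dependent is at most
\[
\frac{(\sqrt2m_1s)^{v-1}}{(v-1)!}\prod_{i,\rho}(l_{i\rho}+1)^{-1/2}
\le(\sqrt2em_1)^s\prod_{i,\rho}(l_{i\rho}+1)^{-1/2}.
\]
The loads in a row are multinomial, and hence negatively associated \cite{JP}.
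Also
\[
\E\,\frac1{l_{i\rho}+1}=\int_0^1(1-u/d)^s\,du\le\frac{1-e^{-s/d}}{s/d}\le\Big(1+\frac s{2d}\Big)^{-1}.
\]
So the product has expectation at most $(1+s/2d)^{-m_1d/2}$.
Because $s^{-1}\ln(1+s/2d)$ decreases with $s$, (\ref{eq:m1}) bounds this by $(e^{-7}d/m_1n)^s$.
There are at most $(16en/d)^s$ sets $T$ of size $s$.
The expected number of minimally dependent sets of size at most $2t$ is therefore at most $\sum_{s\ge1}(16\sqrt2e^{-5})^s<1$.
\end{IEEEproof}

Condition (\ref{eq:m1}) can be met with $m_0+m_1=O(\lambda\ln(n/d)/\ln\lambda)$.

For noise we use the standard random expander.

\begin{lemma}\label{lem:exp} {\rm \cite{Berinde}}
Suppose that a $0,1$ matrix $A$ has $l$ ones in each column, and that every $s\le2t$ columns have ones in at least $7ls/8$ rows.
Then every minimizer $\bx^*$ of $\|\bz\|_1$ subject to $A\bz=A\bx$ satisfies $\|\bx^*-\bx\|_1\le6\sigma_t(\bx)$.
\end{lemma}

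\begin{theorem}\label{thm:up1}
Suppose that $d_i\le t\le n/2$ for each $i$, and that $\sum_id_i\ge129tl$, where $l=\lceil8\ln(e^2n/t)\rceil$.
Then some pattern with $k_i=d_i$ is $\ell_1$-lifting and supports hierarchical recovery with noise, with $K=6$.
\end{theorem}

\begin{IEEEproof}
Form $l$ partitions of the columns into $128t$ classes, placing the columns independently and uniformly.
Among $s\le2t$ given columns, the probability that more than $ls/8$ placements enter a class already occupied by one of them is at most $(8es/128t)^{ls/8}\le(s/2et)^{ls/8}$.
Because $(en/s)(s/2et)^{l/8}\le1/2e$, the incidence matrix of the classes satisfies Lemma~\ref{lem:exp} with positive probability.

Choose $l$ disjoint groups of rows, each with $128t\le\sum d_i<129t$.
Distribute the classes of one partition among the rows of each group, giving at most $d_i$ classes to row $i$.
Each class receives its own symbol, and all remaining entries are $\circ$.
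The projections of $\bx$ then list its sums over all the classes, and Lemma~\ref{lem:exp} applies.
\end{IEEEproof}


\section{Lower Bounds for Lifting}\label{sec:lift}

To defeat a pattern, we seek a sparse vector $\by\ne\zero$ for which each projection is either zero or far from sparse.
We then take $A^i$ to have null space spanned by $\pi_i\by$, so that $B\by=\zero$.
Rows with few symbols can be made to cancel by the pigeonhole principle.
The difficulty is that doing so may make a row with many symbols \emph{nearly} cancel.
A second use of the pigeonhole principle would lose a factor of about $k_i$ for each entry that remains.
We show that this loss can be avoided.

\subsection{Approximate and Exact Cancellation}

Let $s=\lfloor t/2\rfloor$, and let $X_1,\dots,X_{2s}$ be independent uniformly chosen columns.
For $\bc\in\mathbb{Z}^{2s}$, put $\by(\bc)=\sum_jc_j\be_{X_j}$, where $\be_a$ is the $a$th unit vector.
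Let $\bc^0$ consist of $s$ entries $1$ followed by $s$ entries $-1$, and let $\by=\by(\bc^0)$.
Then $\by$ is $t$-sparse, and
\begin{equation}\label{eq:zero}
\Pr(\by=\zero)\le s!/n^s\le(s/n)^s .
\end{equation}
For $\beta_1,\dots,\beta_m\in[0,\infty]$, define
\[
Z(\beta_1,\dots,\beta_m)=\E\exp\Big(-\sum_i\beta_i\|\pi_i\by\|_1\Big),
\]
with the convention that $0\cdot\infty=0$.
Thus $\beta_i=\infty$ requires row $i$ to cancel, and $\beta_i=0$ ignores it.
The function $Z$ is positive, and nonincreasing in each variable.

The next lemma adapts the familiar use of H\"older's inequality to bound the number of solutions of a linear equation by additive energies; see \cite{TV}.

\begin{lemma}\label{lem:holder}
For any vectors $\bc_i=(c_{i1},\dots,c_{i,2s})\in\mathbb{Z}^{2s}$, $1\le i\le m$,
\[
\E\exp\Big(-\sum_i\beta_i\|\pi_i\by(\bc_i)\|_1\Big)
\le\prod_{j=1}^{2s}Z(|c_{1j}|\beta_1,\dots,|c_{mj}|\beta_m)^{1/2s}.
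\]
\end{lemma}

\begin{IEEEproof}
For each $\beta\in[0,\infty]$ there is a random complex number $\zeta$ of modulus one with $\E\zeta^u=e^{-\beta|u|}$ for all integers $u$.
Its law is the Poisson kernel when $0<\beta<\infty$, a point mass when $\beta=0$, and uniform when $\beta=\infty$.
Take independent such variables $\zeta_{i\rho}$, with parameter $\beta_i$, for all rows $i$ and symbols $\rho$.
Put $\zeta_{i\circ}=1$ and
\[
f_j=\frac1n\sum_{a=1}^n\prod_i\zeta_{i,p_{ia}}^{\,c_{ij}} .
\]
Expanding and averaging over the $\zeta_{i\rho}$ shows that the left side of the claimed inequality is $\E\prod_jf_j$.
In the same way, $\E|f_j|^{2s}=Z(|c_{1j}|\beta_1,\dots,|c_{mj}|\beta_m)$.
Now apply H\"older's inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:erase}
For $1\le r\le2s$ there is a set ${\cal C}_r\subseteq\mathbb{Z}^{2s}$ of at most $(8s/r)^{2r}$ vectors, each with at most $r$ zero entries, having the following property.
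For every outcome of $X_1,\dots,X_{2s}$, any vector obtained from $\pi_i\by$ by setting at most $r$ entries to zero equals $\pi_i\by(\bc)$ for some $\bc\in{\cal C}_r$.
\end{lemma}

\begin{IEEEproof}
Let ${\cal C}_r$ consist of those $\bc$ for which $\bc-\bc^0$ is $r$-sparse and has $\ell_1$-norm at most $2s$.
Then
\[
|{\cal C}_r|=\sum_{u\le r}2^u\binom{2s}{u}^2\le2^r(2es/r)^{2r}\le(8s/r)^{2r}.
\]
To erase a nonzero entry $(\pi_i\by)_\rho$, choose one $j$ for which $X_j$ has symbol $\rho$ in row $i$, and subtract that entry from $c^0_j$.
The total change is at most $\|\pi_i\by\|_1\le2s$.
\end{IEEEproof}

The erased entries are specified by indices $j$ and not by symbols.
This is why $k_i$ does not appear.

\subsection{Lifting: The $\ell_0$ Case}

To treat all rows at once, we use the spread lemma, which originates in \cite{ALWZ}.

\begin{lemma}\label{lem:spread} {\rm \cite{FKNP}}
There is a constant $\kappa_0\ge2$ for which the following holds with $\kappa=\kappa_0\ln(2m)$.
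If $D$ is a random subset of $\{1,\dots,m\}$ with $\Pr(U\subseteq D)\le\kappa^{-|U|}$ for every set $U$, then more than half of all subsets of $\{1,\dots,m\}$ contain a possible value of $D$.
\end{lemma}

In particular some set and its complement both contain one, so $D$ has two disjoint possible values (which may both be empty).

\begin{theorem}\label{thm:lift0}
Suppose that $4d_i\le t\le n/2$ for each $i$, and that $P$ is $\ell_0$-lifting.
Let $s=\lfloor t/2\rfloor$ and $\kappa=\kappa_0\ln(2m)$.
Then $\sum_id_i\ge t$ and
\[
s\ln\frac ns\le8\sum_{i=1}^md_i\ln\frac{2t}{d_i}+2m\ln\kappa .
\]
\end{theorem}

\begin{IEEEproof}
Vandermonde ingredients with $2d_i$ rows are permitted, and $B$ must have rank at least $2t$.
This gives the first assertion.

For a set $I$ of rows, let $Z(I)$ be the probability that $\pi_i\by=\zero$ for all $i\in I$.
Put $N_i=(2t/d_i)^{4d_i}\ge|{\cal C}_{2d_i}|$ and $G_i=(\kappa N_i)^2$.
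Choose $I$ to maximize $Z(I)\prod_{i\in I}G_i$.
Then
\begin{equation}\label{eq:max}
Z(I\cup V)\le Z(I)\prod_{i\in V}G_i^{-1}\quad\mbox{whenever }V\cap I=\emptyset .
\end{equation}
Condition on the cancellation of the rows in $I$.
Let $D$ be the set of rows $i\notin I$ for which $\pi_i\by$ is $2d_i$-sparse.
We claim that $D$ satisfies the hypothesis of Lemma~\ref{lem:spread}.

Let $U$ be disjoint from $I$.
If the rows in $I$ cancel and $U\subseteq D$, then Lemma~\ref{lem:erase} gives $\bc_i\in{\cal C}_{2d_i}$, for $i\in U$, such that
\[
\pi_i\by(\bc^0)=\zero\mbox{ for }i\in I
\qquad\mbox{and}\qquad
\pi_i\by(\bc_i)=\zero\mbox{ for }i\in U .
\]
Fix the vectors $\bc_i$, and let $U_j=\{i\in U:c_{ij}\ne0\}$.
By Lemma~\ref{lem:holder}, these equations hold with unconditional probability at most $\prod_jZ(I\cup U_j)^{1/2s}$.
Each $i\in U$ lies in at least $2s-2d_i\ge s$ of the sets $U_j$.
By (\ref{eq:max}), the probability is therefore at most $Z(I)\prod_{i\in U}G_i^{-1/2}$.
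Summing over the choices of the $\bc_i$ and dividing by $Z(I)$, we obtain
\[
\Pr(U\subseteq D)\le\prod_{i\in U}N_iG_i^{-1/2}=\kappa^{-|U|},
\]
as claimed.

Hence there are two $t$-sparse vectors $\by'$ and $\by''$ that cancel in every row of $I$, such that in each other row $i$ at least one of their projections has more than $2d_i$ nonzero entries.
For all but finitely many real $\alpha$, the $2t$-sparse vector $\bv=\by'+\alpha\by''$ has more than $2d_i$ nonzero entries in its projection in every row $i\notin I$.
It also cancels on $I$.
Choose $A^i$ with null space spanned by $\pi_i\bv$.
By Lemma~\ref{lem:nsp} these ingredients are permitted, and $B\bv=\zero$.
Because $P$ is $\ell_0$-lifting, $\bv=\zero$, and so $I$ contains every row.

A $t$-sparse vector whose projections all vanish lies in $N(B)$, and hence is zero.
Thus $Z(I)\le(s/n)^s$ by (\ref{eq:zero}).
Comparing $I$ with the empty set gives $Z(I)\prod_iG_i\ge1$, and the result follows.
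\end{IEEEproof}

Suppose that all $d_i$ equal $d$ and that $\ln\ln n\le\lambda^d$.
Either $m\ge\lambda\ln n$, or else $\ln\kappa=O(d\ln\lambda)$.
Because $\ln(n/d)/\ln\lambda=1+\ln(n/t)/\ln\lambda$, in both cases $m=\Omega(\lambda\ln(n/d)/\ln\lambda)$, matching Theorem~\ref{thm:up0}.
For larger $n$ the two bounds differ by a factor of $O(\ln\ln\ln n)$.

\subsection{Lifting: The $\ell_1$ Case}

Now the projections must be spread out in magnitude, and not merely have large support.
Erasing the largest entries only halves the norm, so we cancel each row in stages.

\begin{theorem}\label{thm:lift1}
There is a constant $\lambda_0$ for which the following holds.
Suppose that $\lambda\ge\lambda_0$, $t\le n/2$, and $\ln n\le\lambda^d$.
Then every $\ell_1$-lifting pattern has $m=\Omega(\lambda\ln(n/t)/\ln^2\lambda)$.
\end{theorem}

\begin{IEEEproof}
We may assume that $m\le\lambda\ln n\le\lambda^{2d}$.
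Put $G=\lambda^{12d}$ and $L=\lceil2\log_2\lambda\rceil+1$.
When $\lambda_0$ is large enough,
\[
|{\cal C}_d|\le\lambda^{3d},\qquad Ld\le s,\qquad e^{-\lambda d}G^{L}\le G^{-1}.
\]
Let $\gamma_0=0$, $\gamma_h=2^h/\lambda$ for $1\le h<L$, and $\gamma_L=\infty$.
Assign \emph{levels} $h_i\in\{0,\dots,L\}$ to the rows so as to maximize $Z(\gamma_{h_1},\dots,\gamma_{h_m})G^{h_1+\dots+h_m}$, and let $Z^*$ be the resulting value of $Z$.
Raising one row by one level then makes $Z$ at most $Z^*/G$.
Lowering one row from level $h$ to level $0$ makes it at most $G^hZ^*$.
No row has level $0$, because raising it would reduce $Z$ by a factor of at most $e^{\gamma_1t}=e^{2d}<G$.

Let $Q$ be the probability measure with density $\exp(-\sum_i\gamma_{h_i}\|\pi_i\by\|_1)/Z^*$.
Consider a row $i$ of level $h<L$.
Write $\bw=\pi_i\by$, and obtain $\bw'$ by erasing the $d$ entries of $\bw$ of largest magnitude.
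Call the row \emph{bad} if $\|\bw'\|_1\le\|\bw\|_1/2$.
If it is bad, then
\begin{equation}\label{eq:step}
\exp(-\gamma_h\|\bw\|_1)\le\exp(-\gamma_{h+1}\|\bw'\|_1)
\le\sum_{\bc\in{\cal C}_d}\exp(-\gamma_{h+1}\|\pi_i\by(\bc)\|_1),
\end{equation}
except possibly when $h=L-1$ and $\bw'\ne\zero$.
In the exceptional case $\gamma_h\|\bw\|_1\ge\lambda d$, because $\bw$ is integral.
That case therefore has $Q$-probability at most $e^{-\lambda d}G^L\le G^{-1}$.

Multiply (\ref{eq:step}) by the exponential factors of the other rows, take expectations, and apply Lemma~\ref{lem:holder} to each term, using $\bc^0$ in the other rows.
An index $j$ with $c_j\ne0$ contributes a value of $Z$ that is at most $Z^*/G$.
Each of the remaining indices, of which there are at most $d$, contributes a value that is at most $G^{L-1}Z^*$.
Each term is thus at most $Z^*G^{-1+Ld/2s}\le Z^*G^{-1/2}$, and
\[
Q(\mbox{row $i$ is bad})\le\lambda^{3d}G^{-1/2}+G^{-1}<1/m .
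\]

So for some outcome $\by$, all rows of level $L$ cancel and no other row is bad.
Choose $A^i$ with null space spanned by $\pi_i\by$.
These ingredients have $(\ell_1,d)$-recoverability by Lemma~\ref{lem:nsp}, and $B\by=\zero$, so $\by=\zero$.
A row of level less than $L$ with zero projection is bad, and hence every row has level $L$.
As before, $1\le Z^*G^{Lm}\le(s/n)^sG^{Lm}$.
Therefore $12Lmd\ln\lambda\ge s\ln(n/s)$.
\end{IEEEproof}


\section{Lower Bounds for Hierarchical Recovery}\label{sec:hier}

For hierarchical recovery we obtain tight bounds for every $n$.
Part of the signal is used to disable some of the ingredient algorithms.
The rest is confined to columns on which the remaining algorithms learn little.

\subsection{Overloading Rows}

A set $J$ of columns \emph{overloads} row $i$ if the row has more than $d_i$ symbols on $J$.
Fig.~\ref{fig:overload} shows the configuration that we need.

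\begin{figure}[h]
\centering
\begin{tabular}{r|ccc|c|cccc|}
\multicolumn{1}{r}{} & \multicolumn{3}{c}{$J$} & \multicolumn{1}{c}{} & \multicolumn{4}{c}{$F$}\\
overloaded $\rightarrow$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
& 1 & 2 & 1 & 3 & 2 & 1 & $\circ$ & 2\\
& $\circ$ & 1 & 1 & 2 & 1 & $\circ$ & 1 & $\circ$
\end{tabular}
\caption{With $d=2$, the set $J$ overloads the first row. In the other rows, every symbol on $F$ also appears on $J$.\label{fig:overload}}
\end{figure}

\begin{lemma}\label{lem:overload}
Let $P$ be any $m\times n$ pattern, and let $b>\max_id_i$ be an integer.
Then there are sets $J$ and $F$ of columns, with
\[
|J|\le b\qquad\mbox{and}\qquad|F|\ge n\prod_{i=1}^m\Big(\frac{b-d_i}{b+1}\Big)^2,
\]
such that in each row not overloaded by $J$, every symbol that appears on $F$ also appears on $J$.
\end{lemma}

\begin{IEEEproof}
Start with $J$ empty, $F$ the set of all columns, and all rows \emph{open}.
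We enlarge $J$ and shrink $F$ during $b$ rounds.
A column is \emph{new} in a row if it has there a symbol that does not appear on $J$.
A row ceases to be open when it becomes overloaded or when we \emph{close} it.
We close a row only if no column of $F$ is new in it, and this remains true afterwards.

Let $h$ be the number of rounds remaining.
For an open row $i$, let $\delta_i\ge1$ be the number of further symbols needed to overload it.
We maintain $\delta_i\le h$, and ensure that no round decreases
\[
\Phi=|F|\prod_{i\ \mathrm{open}}W_i^{-2},\qquad\mbox{where }W_i=\frac{h+1}{h+1-\delta_i}.
\]
Initially $\Phi$ is the claimed bound.
At the end no row is open and $\Phi=|F|$, so this suffices.
Note that $W_i=1$ when $\delta_i$ reaches $0$.
A round has three steps.

First let $U$ be the set of open rows with $\delta_i=h$.
Because $\sum_{V\subseteq U}h^{|V|}=(h+1)^{|U|}$, there is a set $V\subseteq U$ such that a fraction at least $h^{|V|}/(h+1)^{|U|}$ of the columns of $F$ are new in all rows of $V$ and in no row of $U\setminus V$.
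Keep only these columns, and close the rows of $U\setminus V$.
Whichever column is added to $J$ in this round, each row of $V$ will have $\delta_i$ reduced by one and $W_i$ reduced from $h+1$ to $h$.
The rows of $U$ thus contribute a factor $((h+1)^{|U|}/h^{|V|})^2$ to $\Phi$, which compensates for the columns lost.

Second, as long as some open row has $\delta_i<h$, and the fraction of $F$ that is new in it is less than $\delta_i/h$, delete those new columns and close the row.
This divides $|F|$ by at most
\[
1+\frac{\delta_i}{h-\delta_i}\le1+\frac{2\delta_i}{h+1-\delta_i}\le W_i^2,
\]
and so does not decrease $\Phi$.

Third, add to $J$ a uniformly chosen column of $F$, and reduce $h$ by one.
In terms of the old values, the column is new in an open row with $\delta_i<h$ with probability at least $\delta_i/h$.
The updated weight $W_i'$ of such a row therefore satisfies
\[
\E W_i'\le\frac{\delta_i}{h}\cdot\frac{h}{h+1-\delta_i}+\frac{h-\delta_i}{h}\cdot\frac{h}{h-\delta_i}=W_i .
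\]
By concavity, $\E\sum\ln W_i'\le\sum\ln W_i$, where the sums are over these rows.
Hence some choice of the column does not increase the product of their weights.
\end{IEEEproof}

For the next two theorems, suppose that $4d_i\le t\le n/2$ and that $\max_id_i<b<t$.
Take $J$ and $F$ from Lemma~\ref{lem:overload}, and put
\[
s=t-b,\qquad R=\sum_id_i,\qquad\Lambda=2\sum_i\frac{d_i+1}{b-d_i},\qquad N=|F\setminus J| .
\]
Then $|F|\ge ne^{-\Lambda}$.
If $\Lambda\le\ln(n/t)$, then $|F|\ge t$, and so
\begin{equation}\label{eq:N}
N/s\ge|F|/t\ge(n/t)e^{-\Lambda}\ge1 .
\end{equation}
When $b=\lceil t/2\rceil$, we have $s\ge\max(2,t/3)$ and $\Lambda\le16R/t$.
Let $H$ be the $0,1$ matrix that maps a vector supported in $F\setminus J$ to its projections in the rows not overloaded by $J$.
After zero rows are removed, $H$ has at most $R$ rows.

\subsection{Recovery without Noise}

The variance estimate in the next proof is that of Erd\H{o}s and R\'enyi for coin weighing \cite{ER}.

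\begin{theorem}\label{thm:hier}
Suppose that $4d_i\le t\le n/2$ for each $i$, and that $P$ supports hierarchical recovery with some ingredients.
Then $\sum_id_i\ge t/24$, and for every integer $b$ with $\max_id_i<b<t$,
\begin{equation}\label{eq:hier}
\ln\frac nt\le2\sum_{i=1}^m\frac{d_i+1}{b-d_i}+\frac1{2(t-b)}\sum_{i=1}^md_i\ln\frac{18t}{d_i}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We first show that if $\bv$ and $\bv'$ are $s$-sparse, are supported in $F\setminus J$, and satisfy $H\bv=H\bv'$, then they have the same support.
Consider the $t$-sparse signals $\bx+\bv$ and $\bx+\bv'$, where $\bx$ is supported in $J$.
In a row that is not overloaded they have the same projection, and so produce the same output.
In an overloaded row $i$, the columns of $A^i$ indexed by the symbols on $J$ span a space of dimension at least $d_i+1$, by Lemma~\ref{lem:nsp}.
Hence the vectors $\bx$ for which $A^i\pi_i(\bx+\bv)$ or $A^i\pi_i(\bx+\bv')$ is in the span of some $d_i$ columns lie in finitely many proper affine subspaces.
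Choose $\bx$ outside all of these, for all overloaded rows.
Then in each overloaded row ${\cal R}_i$ fails on both signals.
The two signals produce identical outputs, so their supports agree.

In proving (\ref{eq:hier}) we may assume that $\Lambda\le\ln(n/t)$, so that (\ref{eq:N}) holds.
Let $S$ be a uniformly chosen $s$-subset of $F\setminus J$.
Then $H\one_S$ determines $S$, and so has entropy $\ln\binom Ns\ge s\ln(N/s)$.
Each of its entries is hypergeometric, with variance at most its mean.
Row $i$ of $P$ contributes at most $d_i$ entries, whose means sum to at most $s$.
An integer random variable with variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ \cite{CT}.
By subadditivity and concavity,
\[
s\ln\frac Ns\le\sum_i\frac{d_i}2\ln\Big(2\pi e\Big(\frac s{d_i}+\frac1{12}\Big)\Big)\le\sum_i\frac{d_i}2\ln\frac{18t}{d_i}.
\]
Together with (\ref{eq:N}), this gives (\ref{eq:hier}).

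Now take $b=\lceil t/2\rceil$, and suppose that $R<t/24$.
Then $\Lambda<\ln2\le\ln(n/t)$, so $N\ge s>R$.
Hence $H\bv=\zero$ for some nonzero $s$-sparse $\bv$.
This contradicts the first paragraph, with $\bv'=\zero$.
\end{IEEEproof}

For equal $d_i$, the choice $b=\lceil t/2\rceil$ gives $m=\Omega(\lambda\ln(n/d)/\ln\lambda)$.
If both $\lambda$ and $\ln(n/t)/\ln\lambda$ tend to infinity, take $b=\lceil t/\sqrt{\ln\lambda}\rceil$ instead.
Theorems~\ref{thm:up0} and~\ref{thm:hier} then place the least number of rows between $2-o(1)$ and $4+o(1)$ times $\lambda\ln(n/t)/\ln\lambda$.
These are the constants in the classical bounds for coin weighing \cite{GK}.

\subsection{Recovery with Noise}

With noise, a known bound on null spaces takes the place of the entropy count.

\begin{lemma}\label{lem:width} {\rm (\cite{FPRU}; see \cite[Ch.~11]{FR})}
For each $K$ there is a $c_K>0$ for which the following holds.
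If $2\le s\le N$, and every $\bv$ in the null space of an $r\times N$ matrix satisfies $\|\bv\|_1\le K\sigma_s(\bv)$, then $r\ge c_Ks\ln(eN/s)$.
\end{lemma}

\begin{theorem}\label{thm:noise}
Suppose that $4d_i\le t\le n/2$ for each $i$, and that $P$ supports hierarchical recovery with noise, with constant $K$.
Then $\sum_id_i\ge c\,t\ln(n/t)$, where $c>0$ depends only on $K$.
\end{theorem}

\begin{IEEEproof}
Take $b=\lceil t/2\rceil$.
If $\Lambda>\ln(n/t)$, then $R>t\ln(n/t)/16$, so we may assume (\ref{eq:N}).
Let $\bv\in N(H)$, and let $\bv'$ retain the $s$ entries of $\bv$ of largest magnitude.
Put
\[
\bx=2\|\bv\|_1\one_J+\bv',\qquad\bx'=\bx-\bv,\qquad\bz_i=\pi_i\bx .
\]
The $\bz_i$ are permitted outputs for the $t$-sparse signal $\bx$, so $\Delta(\bz_1,\dots,\bz_m)=\bx$.
They are also permitted outputs for $\bx'$.
Indeed $\bz_i=\pi_i\bx'$ if row $i$ is not overloaded, while if it is,
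\[
\sigma_{d_i}(\pi_i\bx')\ge2\|\bv\|_1\sigma_{d_i}(\pi_i\one_J)-\|\bv\|_1\ge\|\bv\|_1\ge\|\bz_i-\pi_i\bx'\|_1 .
\]
Hence $\|\bv\|_1=\|\bx-\bx'\|_1\le K\sigma_t(\bx')\le K\sigma_s(\bv)$.
By Lemma~\ref{lem:width} and (\ref{eq:N}), $R\ge c_Ks(\ln(n/t)-16R/t)$, and the result follows.
\end{IEEEproof}

By Theorems~\ref{thm:up1} and~\ref{thm:noise}, a heterogeneous choice of sparsities $d_i\le t/4$ is adequate, up to constants, precisely when their sum reaches $t\ln(n/t)$.

\subsection{Strengthening Separating Hash Families}

Overloading also determines, within a factor $O(\ln\lambda)$ for large $n$, the size of the strengthening hash families of type $\{1,t\}$.
For binary cover-free families the lower bound is due to D'yachkov and Rykov \cite{DR}.
We follow the proofs of Ruszink\'o \cite{Ruszinko} and F\"uredi \cite{Furedi}, using Lemma~\ref{lem:overload} to remove the dependence on the alphabet.

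\begin{theorem}\label{thm:shf}
There is a constant $C\ge1$ for which the following holds.
Suppose that $d\ge2$, $\lambda\ge6$, and $n\ge t\lambda^C$.
Then the least number of rows in a $(d,t+1)$-strengthening pattern of type $\{1,t\}$ is $\Omega(\lambda^2\ln(n/t)/\ln\lambda)$ and $O(\lambda^2\ln n)$.
\end{theorem}

\begin{IEEEproof}
For the upper bound, take $n$ subsets of a set of $O(\lambda^2\ln n)$ rows, all of one size $w$, with pairwise intersections smaller than $w(d-1)/t$.
Codes meeting the Gilbert--Varshamov bound provide these; see \cite{PR}.
Give each column a symbol of its own in the rows of its subset, and a common symbol elsewhere.
For a column $a$ and $t$ other columns, some row in the subset of $a$ lies in at most $d-2$ of the $t$ other subsets.
That row provides the separation.

For the lower bound, say that a set of columns not containing $a$ \emph{blocks} $a$ in a row if it overloads the row or contains the symbol of $a$ there.
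No set of at most $t$ columns blocks $a$ in every row.
Put $u=2(d+1)m/t$.
Starting from $J_0=\emptyset$, repeatedly add a column that has a symbol not yet on $J_0$ in at least $u$ rows not yet overloaded.
Each row is counted at most $d+1$ times, so the process stops with $|J_0|\le t/2$.
Then $J_0$ blocks each $a\notin J_0$ in all but fewer than $u$ rows.
Divide those rows into $g=\lfloor t/(4d+2)\rfloor$ sets of size at most $h=\lceil u/g\rceil$.
For one of these sets $U$, no set of at most $2d+1$ columns blocks $a$ throughout $U$.

For a fixed $U$, let $G_U$ be the set of columns $a$ with this property.
Apply Lemma~\ref{lem:overload} with $b=2d+1$ to the rows $U$ and the columns $G_U$.
Any column in $F\setminus J$ would be blocked by $J$ throughout $U$, so $F\subseteq J$.
Hence $|G_U|\le(2d+1)4^{|U|}$, and
\[
n-\frac t2\le(2d+1)\sum_{j\le h}4^j\binom mj\le(2d+1)(4\lambda^2)^h(1+\lambda^{-2})^m .
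\]
Because $h=O(1+m/\lambda^2)$, we have $\ln(n/t)=O((1+m/\lambda^2)\ln\lambda)$.
The bound follows when $C$ is large enough.
\end{IEEEproof}

A $(2d,2t)$-strengthening pattern of type $\{1,t\}$ is also $(2d,t+1)$-strengthening.
Theorem~\ref{thm:shf}, with $2d$ in place of $d$, therefore applies to the first hypothesis of Theorem~\ref{thm:known}.
That hypothesis requires $\Omega(\lambda)$ times as many rows as Theorem~\ref{thm:up0}.


\section{Conclusion}\label{sec:concl}

One row suffices to preserve sparsity, but quadrupling it by hierarchical recovery takes $\Theta(\ln(n/t))$ rows, however large the ingredients are.
In each case in which we have found the order of the optimum, it is attained with identity matrices as ingredients.
The cost comes from treating the ingredients as black boxes.
Indeed, a Vandermonde matrix with distinct positive nodes can be cut into $\lceil t/d\rceil$ blocks of $2d$ consecutive rows, each having $(\ell_0,d)$-recoverability, that together have $(\ell_0,t)$-recoverability.
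Repeated lifting does not avoid the cost, because a composition of lifting patterns is a single lifting pattern for the ingredients at the lowest level.

Some gaps remain.
The bounds for $\ell_1$-lifting differ by a factor of $\ln^2\lambda$, both results on lifting in Table~\ref{tab:results} restrict the size of $n$, and the range $d<t<4d$ has not been treated.
Finally, recovery in Theorem~\ref{thm:up1} is a linear program, but we know of no efficient algorithm for the smaller patterns of Theorem~\ref{thm:up0}.


\beg```

The paper continues with its bibliography, which replaces the final line above:

```latex
\end{document}
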